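# The Regret–Communication Trade-off of Asynchronous Multi-Agent Bandits for Every Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ agents who learn a common contextual bandit with reward class $\mathcal F$ and who receive information from a server only when they contact it. Existing guarantees bound both the regret and the number of contacts by the eluder dimension of $\mathcal F$, and lower bounds are known only for particular classes. We determine the trade-off for every class, up to factors logarithmic in the horizon $T$ and in the covering number $N$. The participation order and the decision sets are arbitrary but fixed in advance, and a decision set may contain an action of known reward.

We arrange eluder sequences into arrays and define from them a quantity $\Psi(k)$. Every protocol with $Mk/16$ contacts has regret $\Omega(\Psi(k))$. Our algorithm, Async-Median, has regret $\widetilde O((\Psi(k)+M)\log^2N)$ with $\widetilde O(M(k+\log N))$ contacts. It follows that about $M\dim_E(\mathcal F)$ contacts recover each class's own single-agent minimax regret, and that long eluder sequences force communication even when they do not affect that regret. For $M=1$, the theorem is a combinatorial characterization of minimax regret.

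## 1 Introduction

In cooperative learning, agents share experience so that they need not repeat each other's exploration. In the fully asynchronous model of He et al. [2022], agents act in an arbitrary order and the server never starts an exchange. Anonymous [2024] extended this model from linear rewards to a general class $\mathcal F$. They obtained regret $\widetilde O(\sqrt{T\dim_E\log N})$ with $\widetilde O(M^2\dim_E)$ contacts, where $\dim_E$ is the eluder dimension.

This result does not say what a given class requires. The eluder dimension is known to be unnecessary for a single agent: with few actions per round, regret of order $\sqrt{T\log N}$ is possible for every class [Foster and Rakhlin, 2020]. It is also very large for simple classes such as thresholds. Its appearance in the communication cost could therefore be an artifact of optimism. We ask the general question: *given any class and any communication budget, what is the smallest possible regret?*

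Our contributions are as follows.

- **A characterization.** We introduce eluder arrays and prove that they determine the minimax regret for every class, number of agents, and bound on the size of decision sets. The result covers every budget above a logarithmic number of contacts per agent (Theorem 4.2).
- **The single-agent case.** Taking $M=1$ characterizes minimax regret in the changing-decision-set model of Russo and Van Roy [2013] (Corollary 4.4).
- **The role of the eluder dimension.** About $\dim_E$ contacts per agent always recover the single-agent minimax regret, which can be far below $\sqrt{T\dim_E}$. For every class closed under scaling, long eluder sequences force many contacts (Corollary 4.5).
- **Different laws at the same dimension.** We give three classes with the same eluder dimension and cardinality whose trade-offs differ polynomially (Corollary 4.6).

The main step of the proof converts any run in which the algorithm does badly into an instance on which every protocol does badly.

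**Notation.** We write $[n]=\{1,\dots,n\}$ and $p[g]=\mathbb E_{a\sim p}\,g(a)$. The symbol $\widetilde O$ hides powers of $\log T$ only, except when we quote earlier work.

## 2 Related Work

### 2.1 Multi-Agent Bandits and RL

Wang et al. [2020] studied synchronous distributed linear bandits. Li and Wang [2022] allowed asynchronous uploads, and He et al. [2022] removed server-initiated downloads. Min et al. [2023] extended the fully asynchronous model to linear MDPs, where they proved that $\Omega(dM)$ contacts are needed to benefit from collaboration. Recent work treats sketching [Yang et al., 2026] and federated linear MDPs [Liang et al., 2026].

The lower bounds of Wang et al., He et al. and Min et al. use the fact that a silent agent must learn alone. We use the same fact. Their bounds concern specially chosen classes, while ours applies to each class.

| Result | Class | Regret | Contacts |
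|---|---|---|---|
| FedLinUCB [He et al., 2022] | linear | $d\sqrt T$ | $dM^2$ |
| Lower bound [He et al., 2022] | linear | $\Omega(d\sqrt{MT})$ | below $M$ |
| Async-NLin-UCB [Anonymous, 2024] | any | $\sqrt{T\dim_E\log N}$ | $M^2\dim_E$ |
| Async-Median (ours) | any | $(\Psi(k)+M)\log^2N$ | $M(k+\log N)$ |
| Lower bound (ours) | any | $\Omega(\Psi(k))$ | at most $Mk/16$ |

Table 1: Fully asynchronous contextual bandits, with powers of $\log T$ omitted. Remark 4.3 compares the assumptions.

### 2.2 General Function Approximation

The eluder dimension is due to Russo and Van Roy [2013]. Li et al. [2022] relate it to the star number of Hanneke and Yang [2015].

The closest lower bounds to ours are those of Foster et al. [2021a]. They use stars and eluder sequences around a fixed center to bound gap-dependent single-agent regret, and our hard instances build on theirs. The asymmetry between upward and downward surprises is familiar from apple tasting [Helmbold et al., 2000; Raman et al., 2024]. The decision-estimation coefficient [Foster et al., 2021b, 2023] characterizes single-agent regret for a fixed decision space. Like our result, it leaves a gap that depends on the log-cardinality of the class.

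Our algorithm borrows halving [Littlestone, 1988] and a standard rule for distributed counting [Cormode et al., 2008].

## 3 Preliminaries

### 3.1 Multi-Agent Contextual Bandits

Let $\mathcal F$ be a class of functions $\mathcal A\to[-1,1]$. For each $c\in[-1,1]$ we add a *known action* $\mathsf o_c$, with $f(\mathsf o_c)=c$ for all $f\in\mathcal F$. This changes neither the eluder dimension nor the covering number.

Fix $T\ge\max\{M,4\}$ and $A\in\{1,2,\dots,\infty\}$. An *instance* consists of $f^*\in\mathcal F$ and a sequence $(m_t,\mathcal A_t)_{t\le T}$. Here $m_t\in[M]$, and $\mathcal A_t$ is a nonempty finite set containing at most $A$ elements of $\mathcal A$ and at most one known action.

In round $t$, agent $m_t$ sees $\mathcal A_t$, plays $a_t\in\mathcal A_t$ and observes $r_t=f^*(a_t)+\eta_t$. The noises $\eta_t$ are independent standard Gaussians. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{a\in\mathcal A_t}f^*(a)-f^*(a_t)\Big].$$

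### 3.2 Eluder Dimension and Covering Number

An action $a$ is *$\delta$-independent* of a list $Z$ if some difference $g$ of two members of $\mathcal F$ has $\sum_{z\in Z}g(z)^2\le\delta^2$ and $|g(a)|>\delta$. The dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence in which, for some $\delta>\epsilon$, every action is $\delta$-independent of those before it. We put $\dim_E=\max\{1,\dim_E(\mathcal F,1/T)\}$.

We let $N$ be the least size of a subset of $\mathcal F$ that covers $\mathcal F$ to accuracy $T^{-2}$ in the supremum norm, rounded up to at least $2$.

### 3.3 Communication Protocol

After its round, the active agent may *contact* the server, sending one message and receiving one. Messages have unrestricted size, and agents receive nothing at other times. The communication cost is the number of contacts.

Our lower bound allows shared randomness, a global clock, and advance knowledge of $(m_t,\mathcal A_t)_{t\le T}$. Our algorithm uses none of these.

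## 4 Multi-Agent Contextual Bandits

### 4.1 Eluder Arrays

**Definition 4.1.** An *eluder array* of scale $\Delta>0$, with $j$ rows and width $w\le A$, consists of:

- a center $f_0\in\mathcal F$;
- a level $c_i$ for each row $i$;
- an action $a_x\in\mathcal A$ and a function $f_x\in\mathcal F$ for each entry $x\in[j]\times[w]$, with repetitions allowed.

The array must have one of two types.

- *Rising:* $f_0(a_x)+\Delta\le c_i\le f_x(a_x)-\Delta$ for all $x$ in row $i$. Its size is $\kappa=jw$.
- *Falling:* $w=1$, and $f_x(a_x)+\Delta\le c_i\le f_0(a_x)-\Delta$ for the entry $x$ of row $i$. Its size is $\kappa=1$.

An array is either *uncut*, or *cut* into segments of equally many consecutive rows. With $g_y=f_y-f_0$, define
$$W_{yx}=\begin{cases}0&\text{if $x$ is in a later row than $y$},\\ g_y(a_x)^2/M&\text{otherwise, if the array is cut and $x,y$ share a segment},\\ g_y(a_x)^2&\text{in all other cases.}\end{cases}$$
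The *leak* of the array is $\lambda=\max_y\sum_xW_{yx}$, and its *value* is
$$\min\Big\{\frac{T\Delta}{j},\ \frac{\kappa\Delta}{\lambda}\Big\}.$$
Let $\Psi(k)$ be the supremum of the values of uncut arrays and of arrays cut into at least $k$ segments. Let $\Psi(\infty)$ be the supremum over uncut arrays, which does not depend on $M$. An empty supremum is $0$.

An array of width one is an eluder sequence with a common center, and a single row is a star.

To interpret the value, suppose that the rows are offered in turn, row $i$ together with $\mathsf o_{c_i}$. Overlooking the alternative $f_y$ throughout its row costs $T\Delta/j$. Ruling out the alternatives costs about $\kappa\Delta/\lambda$. In a rising array the learner pays to test every entry. In a falling array it pays only at the entry that turns out to be bad. An agent that stays silent during a segment sees only a $1/M$ share of that segment's data, which explains the discount.

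### 4.2 Algorithm: Async-Median

The algorithm runs on a smallest $T^{-2}$-cover, which we again call $\mathcal F$. Given an integer $k\ge1$, set
$$J=\lceil17\log_2^2T\rceil,\quad Q=5J\log_2T,\quad P=1+\lceil\log_{3/2}N\rceil,\quad \iota=\ln(3MNJT),$$
$$\beta=52\iota,\qquad \bar k=2048(k+P),\qquad R=10^7\beta PJQ\,(\Psi(k)+M).$$
If $R\ge T/2$, the agents play arbitrarily and never communicate. Assume from now on that $R<T/2$.

The *scales* are the numbers $\Delta\in\{\frac12,\frac14,\dots\}$ with $\Delta\ge R/T$. The algorithm tracks uncertainty separately in several *channels*:

- a rising channel $(\Delta,h,w)$ for each scale $\Delta$, each $h\in\{0,\dots,7\}$ and each power of two $w\le T$;
- a falling channel for each scale, with $w=1$.

There are at most $J$ channels. For a channel $\chi$ of scale $\Delta$, put $B_\chi=R/\Delta$.

For a dataset $Z$, let $\mathrm{LS}(Z)$ be the set of $f\in\mathcal F$ whose loss $\sum_{(a,r)\in Z}(f(a)-r)^2$ is within $4\iota$ of the minimum. Agent $m$ holds a confidence set $V_m$, a *committee* $G_m\supseteq V_m$, and a counter $\bar n_{m,\chi}$ for each channel.

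> **Algorithm 1 (Async-Median)**
>
> **Server init:** $V=G=\mathcal F$, $Z^{\rm ser}=\varnothing$, and $n_\chi=0$ for all $\chi$.
>
> **Local init:** $V_m=G_m=\mathcal F$, $Z_m=\varnothing$, and $\bar n_{m,\chi}=B_\chi$ for all $\chi$.
>
> In round $t$, agent $m=m_t$ does the following.
>
> 1. Compute the policy $\pi_t$ and the channel weights as in Part I.
> 2. Toss a fair coin, and play $a_t\sim\pi_t$.
> 3. On heads, *seal* $(a_t,r_t)$: store it unread for the next upload. On tails, add it to $Z_m$ and set $V_m\leftarrow V_m\cap\mathrm{LS}(Z_m)$.
> 4. Contact the server as in Part II if $|V_m|\le\frac23|G_m|$, or if some channel $\chi$ has accumulated weight at least $\bar n_{m,\chi}/(M\bar k)$ at this agent since its last contact.

**Part I: Local Exploration.** Let $\mu_t$ be the pointwise lower median of $G_m$, and let $\hat a_t$ maximize $\mu_t$ over $\mathcal A_t$. For each $(\Delta,h)$, the *candidates* are the pairs $(a,f)\in\mathcal A_t\times V_m$ with
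$$4\Delta\le f(a)-\mu_t(a)<8\Delta,\qquad h\Delta\le\mu_t(\hat a_t)-\mu_t(a)<(h+1)\Delta.$$

If there are candidates, solve the following zero-sum game. The maximizer picks an action $a'$ that occurs in a candidate, the minimizer picks a candidate $(a,f)$, and the payoff is $(f-\mu_t)^2(a')$. Let $\gamma>0$ be its value, and let $p^\circ$ and $\nu_t$ be optimal strategies of the maximizer and the minimizer. Let $w$ be the largest power of two not exceeding $\max\{1,\Delta^2/\gamma\}$. Uniform play shows $\gamma\ge16\Delta^2/A$, so $w\le A$. Lemma A.4 shows $w\le T$.

Channel $\chi=(\Delta,h,w)$ then receives weight $\omega_t=1$ and rate $q_t=B_\chi/(J\bar n_{m,\chi})$. Its exploration distribution $p_t$ is the average of $p^\circ$ and the action marginal of $\nu_t$. Rising channels not chosen in this way receive weight $0$. The policy $\pi_t$ follows the distribution $p_t$ of each rising channel with probability $q_t\omega_t\le1/J$, and otherwise plays $\hat a_t$.

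The candidates of the falling channel of scale $\Delta$ are the pairs in $\mathcal A_t\times V_m$ with $4\Delta\le\mu_t(a)-f(a)<8\Delta$. Its weight $\omega_t$ is the $\pi_t$-probability of the actions occurring in them, and $p_t$ is $\pi_t$ conditioned on those actions. For the analysis, set $q_t=1$, and let $\nu_t$ draw $a\sim p_t$ and complete it to a candidate.

Each channel of positive weight therefore has the following properties.

- **(D1)** $\pi_t\ge q_t\omega_tp_t$, and the action marginal of $\nu_t$ is at most $2p_t$.
- **(D2)** If $w\ge2$, independent draws $(a,f),(a',f')$ from $\nu_t$ satisfy $\mathbb E(f-\mu_t)^2(a')\le\Delta^2/w$.
- **(D3)** In a rising channel, every candidate $(a,f)$ has $p_t[(f-\mu_t)^2]\ge\gamma/2\ge\Delta^2/(4w)$.

**Part II: Server Updates.** The agent uploads $V_m$, its new sealed samples, and its accumulated weights. The server adds the samples to $Z^{\rm ser}$ and the weights to the counters $n_\chi$. It sets $V\leftarrow V\cap V_m\cap\mathrm{LS}(Z^{\rm ser})$, and replaces $G$ by $V$ if $|V|\le\frac23|G|$.

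The agent downloads $V_m=V$, $G_m=G$ and $\bar n_{m,\chi}=\max\{B_\chi,n_\chi\}$. An agent that downloads an empty set stops communicating and plays arbitrarily, with all weights $0$.

### 4.3 Theoretical Results

**Theorem 4.2.** *Let $\mathcal F$ be any class and let $k\ge1$ be an integer.*

*(i) Every protocol that makes at most $Mk/16$ contacts in expectation on each instance has worst-case regret at least $2^{-12}\Psi(k)$. With unlimited communication, the worst-case regret is at least $2^{-12}\Psi(\infty)$.*

*(ii) If $N<\infty$, Async-Median makes $O(M(k+\log N)\log^3T)$ contacts on every run, and on every instance*
$$\mathrm{Reg}(T)=O\big((\Psi(k)+M)\log^2N\,\log^8T\big).$$

*Remark 4.3.* The additive $M$ is unavoidable for classes of constant diameter, because each agent acts once before its first contact (Appendix B).

Some power of $\log N$ is also unavoidable in (ii). For linear classes $\Psi(\infty)=\widetilde O(\sqrt{dT})$, while the minimax regret is $\Omega(d\sqrt T)$ [Dani et al., 2008]. The theorem is thus sharpest when $\log N$ is much smaller than $\dim_E$. For linear classes, FedLinUCB has the better regret bound.

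Known actions are used only in (i). Some such assumption is needed, since a class in which the ranking of the actions is known has zero regret however uncertain its values are. Part (ii) uses the fact that the instance is fixed in advance, which He et al. [2022] and Anonymous [2024] do not require.

**Corollary 4.4.** *The single-agent minimax regret $\mathrm{Reg}_1^*$ of $\mathcal F$ satisfies*
$$2^{-12}\Psi(\infty)\le\mathrm{Reg}_1^*\le\widetilde O\big((\Psi(\infty)+1)\log^2N\big).$$
*Moreover, $\Psi(\infty)\le\sqrt{T\min\{A,\dim_E\}}$.*

**Corollary 4.5.** *(i) If $k\ge256\dim_E\log_2^2T$, then $\Psi(k)\le4\Psi(\infty)$. Hence $\widetilde O(M(\dim_E+\log N))$ contacts give regret $\widetilde O((\mathrm{Reg}_1^*+M)\log^2N)$.*

*(ii) Suppose that $\mathcal F$ is closed under multiplication by $[-1,1]$. Suppose also that there are $(a_i,f_i)_{i\le d}$ with $|f_i(a_i)|>\epsilon$ and $\sum_{s<i}f_i(a_s)^2\le\epsilon^2$. If $k\le d/2$ and $T\ge4k^2M/\epsilon^2$, then, even for $A=1$,*
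$$\Psi(k)\ge\tfrac1{20}\sqrt{T\min\{M,d/k\}}.$$

For $A=1$ we have $\Psi(\infty)\le\sqrt T$ whatever the eluder dimension. By part (ii), a large group that wants regret $\rho\sqrt T$ still needs order $d/\rho^2$ contacts per agent.

**Corollary 4.6.** *Let $\mathcal A=[D]$, with $k\le D\le\min\{A,T\}$. Let $i$ range over $[D]$ and $\theta$ over $\{0,1,\frac12,\dots,2^{-\lceil\log_2T\rceil}\}$. Each class below has $\dim_E=D$ and $\log N=O(\log T)$, and $\Psi(k)$ has the stated order.*

| Class | $f(a)$ | $\Psi(k)$ |
|---|---|---|
| One good action | $\theta\,\mathbf 1\{a=i\}$ | $\sqrt{DT}+\min\{\sqrt{MDT/k},\,T/k\}$ |
| One bad action | $-\theta\,\mathbf 1\{a=i\}$ | $\sqrt T+\min\{\sqrt{MT/k},\,T/k\}$ |
| Thresholds | $\theta\,\mathbf 1\{a\ge i\}$ | $\sqrt T+\min\{\sqrt{MT},\,T/k\}$ |

## 5 Proof Sketch

### 5.1 Regret Upper Bound

A channel's exploration rate decays with its total weight, so exploration costs $\widetilde O(R)$. The remaining regret comes from errors of the median. Each sustained error removes a third of the committee, once either a single agent or the server has seen it.

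Suppose that the errors in some channel are nevertheless large. We sample a few stretches of play between contacts, and turn each stretch into a segment of an array centered at $f^*$. The server's confidence set controls the leak between segments. The agent's own confidence set controls the leak within a segment, with a bound about $M$ times weaker. The discount in Definition 4.1 absorbs this factor. The resulting array has value above $\Psi(k)$, a contradiction.

### 5.2 Communication Cost

There are at most $P$ committees, and each doubling of a channel's counter takes $O(M\bar k)$ contacts. For the lower bound, a budget of $Mk/16$ leaves most agents silent in most segments. On a typical entry $y$, a silent agent cannot distinguish $f_y$ from $f_0$.

## 6 Conclusions

Eluder arrays determine the regret–communication trade-off of asynchronous contextual bandits for every function class, up to logarithmic factors in $T$ and $N$. We do not settle the optimal power of $\log N$, the case of participation that depends on unsent rewards, or the corresponding question for MDPs. Our algorithm enumerates a cover of the class, and we leave oracle-efficient versions open.

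## A The Upper Bound: Proof of Theorem 4.2(ii)

Replacing $f^*$ by its nearest point in the cover changes the law of a run by at most $T^{-3/2}$ in total variation, by Pinsker's inequality. It therefore changes the regret by $O(1)$. Every array of the cover is an array of the original class. So we may assume that $f^*$ lies in the cover.

Write $\Psi=\Psi(k)$. Let $V_t$ and $G_t$ be the active agent's sets at the start of round $t$. Unless they are empty, $V_t\subseteq G_t$ and $|V_t|>\frac23|G_t|$. The server uses at most $P$ nonempty committees.

An agent's contacts divide its rounds into *blocks*. A block *starts* at the time of the preceding contact, or at $0$ if there is none. It *ends* at the time of the next contact, or at $\infty$. It is *open* at time $t$ if start $\le t<$ end, so exactly $M$ blocks are open at any time. A block *precedes* another if it ends no later than the other starts. Let $S_t$ be the set of sealed rounds in blocks that precede the block of $t$.

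When a channel is fixed, we drop its index. Define its *surprise* in round $t$ by
$$\sigma_t=\omega_t\min\big\{1,\ w\,p_t[(\mu_t-f^*)^2]/\Delta^2\big\},$$
and put
$$n=\sum_t\omega_t,\qquad n'=\sum_{t\text{ sealed}}\omega_t,\qquad \Sigma=\sum_{t\text{ sealed}}\sigma_t.$$
Note that $B\ge R\ge\max\{PM,8\iota\}$.

### A.1 Auxiliary Lemmas

These lemmas are proved in Appendix C.

**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which $f^*$ belongs to every confidence set, every channel has $n'\ge n/4-\iota$, and for all $t$ and $f\in V_t$,*
$$\sum_{s\le t:\,m_s=m_t}\pi_s[(f-f^*)^2]\le\beta,\qquad \sum_{s\in S_t}\pi_s[(f-f^*)^2]\le\beta.\tag{1}$$
*On $\mathcal E$, both inequalities also hold for $f=\mu_t$, with $6\beta$ in place of $\beta$.*

**Lemma A.2.** *Every run has at most $QM\bar k$ blocks. Every rising channel has $\sum_tq_t\omega_t\le5B\log_2T/J$. In a channel with $n\ge B$, every block has weight at most $n/(M\bar k)+1$.*

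Consider a list $(a_x,f_x)_x$ of candidates from one channel and one round $t$, of length one if the channel is falling. Call its entry $y$ *clean for $f_0$* if
$$\sum_x(f_0-\mu_t)^2(a_x)\le\Delta^2\quad\text{and}\quad\sum_{x\ne y}(f_y-\mu_t)^2(a_x)\le36\Delta^2.\tag{2}$$

**Lemma A.3.** *The entries that are clean for $f_0$ form a row of an array of the channel's type, with center $f_0$ and scale $\Delta$. Each clean $y$ satisfies $\sum_x(f_y-f_0)^2(a_x)\le121\Delta^2$.*

**Lemma A.4.** *Every channel that receives positive weight has $w\le10^3\Psi\Delta$. In particular, $w\le R<T$.*

### A.2 The Array Extraction Scheme

**Proposition A.5.** *On $\mathcal E$, every channel has $\Sigma\le1024B$.*

*Proof.* Fix a run in $\mathcal E$, and suppose that some channel has $\Sigma>1024B$. Then $n>1024B$ and $n'\ge n/8$.

Let $q=B/(Jn)$ for a rising channel and $q=1$ for a falling one, so that $q_t\ge q$ always. Put $U=w/(q\Delta^2)$. By (D1), every function $g$ satisfies
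$$w\,\omega_t\,p_t[g^2]\le U\Delta^2\,\pi_t[g^2].\tag{3}$$
In particular, $\sigma_t\le U\pi_t[(\mu_t-f^*)^2]$.

**Step 1: two bounds on the surprise.** Fix an agent and a committee. The median is the same in all rounds that the agent plays with this committee. Apply the first inequality of (1) to the median at the last such round. Summing over agents and committees gives
$$\Sigma\le6\beta PMU.\tag{4}$$

Next fix only a committee. Among the nonempty blocks played with it, take the one that starts last. Every such block either precedes this one or is open at its start. Apply the second inequality of (1) to the blocks that precede it, and Lemma A.2 to the at most $M$ open ones. Summing over committees gives
$$\Sigma\le6\beta PU+Pn/\bar k+PM.\tag{5}$$

A rising channel has $U=Jwn/(R\Delta)$, and a falling channel has $U=wB/(R\Delta)$. In both cases Lemma A.4 gives $U\le10^3J\Psi n/R$. The three terms of (5) are therefore at most $n/2048$, $n/2048$ and $n/1024$. Hence
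$$\Sigma\le n/512\le n'/64.\tag{6}$$

**Step 2: a random array.** Put $B_0=B/P\ge M$ and $\ell=\lceil n/(\bar kB_0)\rceil$. Let $n'_b$ be the weight of the sealed rounds of block $b$. Lemma A.2 gives $n'_b\le2\ell B_0/M$. Using fresh randomness, do the following.

1. Select each block $b$ independently with probability $n'_b/(64\ell B_0)\le1/(32M)$.
2. In each selected block, draw $\ell$ sealed rounds independently with probabilities $\omega_t/n'_b$. Order the draws by time.
3. For each drawn round $t$, form a row of $w$ independent draws from $\nu_t$.

The expected number of selected blocks is $k_0=n'/(64\ell B_0)$. The expected number of rows from a sealed round $t$ is $\omega_t/(64B_0)$.

For an entry $y$ in block $b$, put $g_y=f_y-f^*$ and
$$X_y=\sum_{x\text{ in selected blocks preceding }b}g_y(a_x)^2+\frac1M\sum_{x\text{ in earlier rows of }b}g_y(a_x)^2.$$
Let $\lambda_0=\beta U\Delta^2/B_0$. The entry *passes* if all of the following hold:

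- **(a)** no other selected block is open at the start of $b$;
- **(b)** $y$ is clean for $f^*$ in its row;
- **(c)** $X_y\le544Q\lambda_0$.

**Step 3: most entries pass.** The expected number of failing entries is $k_0\ell w$ times the failure probability of a *typical* entry. This is a uniformly chosen entry of a block drawn with probability $n'_b/n'$ and conditioned to be selected. Its round is $t$ with probability $\omega_t/n'$.

Condition (a) fails with probability at most $1/32$, by a union bound.

Given $t$, the first inequality of (2) fails with probability at most $2\sigma_t/\omega_t$, by (D1) and Markov's inequality. By (6), this averages to at most $1/32$. The second inequality of (2) fails with probability at most $1/36$, by (D2).

For (c), condition on $b$, $t$ and $f_y\in V_t$. The other blocks, and the other $\ell-1$ draws in $b$, are independent of these. By (D1), (3) and (1), the conditional mean of $X_y$ is at most
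$$\sum_{s\in S_t}\frac{2w\omega_s\,p_s[g_y^2]}{64B_0}+\frac{\ell-1}{M}\sum_{s\in b,\ s\le t}\frac{2w\omega_s\,p_s[g_y^2]}{n'_b}\ \le\ \frac{\lambda_0}{32}+\frac{2(\ell-1)B_0}{Mn'_b}\,\lambda_0.$$
Now average over $b$ with weights $n'_b/n'$. There are at most $QM\bar k$ blocks, $(\ell-1)B_0\le n/\bar k$, and $n\le8n'$. So the mean of $X_y$ is at most $\lambda_0/32+16Q\lambda_0\le17Q\lambda_0$. Thus (c) fails with probability at most $1/32$.

A typical entry therefore fails with probability at most $1/8$.

**Step 4: pruning.** Call a row good if at least half of its entries pass. Call a selected block good if at least half of its rows are good. A selected block that is not good contains more than $\ell w/4$ failing entries. So some outcome has at least $k_0/2$ good blocks.

Keep $k_1=\lceil k_0/2\rceil$ good blocks, $\lceil\ell/2\rceil$ good rows in each,and $\lceil w/2\rceil$ passing entries in each kept row. By (a), the kept blocks are totally ordered by precedence. By (b) and Lemma A.3, in this order they form an array with center $f^*$ and scale $\Delta$. Its number of rows satisfies
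$$\frac{n}{2048B_0}\le j\le\frac{n}{128B_0}+\frac{n}{\bar kB_0}+1\le\frac n{B_0}.$$
We have $U\Delta^2=Jwn/B$ in the rising case and $U\Delta^2=1$ in the falling case. Together with $n\le T$, this gives
$$\frac{T\Delta}{j}\ge\frac RP>\Psi,\qquad\kappa\ge\frac{U\Delta^2}{4096J}.\tag{7}$$

**Step 5: the value of the array.** There are two cases.

*Case $n\le\bar kB_0$.* Here $\ell=1$, and we leave the array uncut. Inequality (5) gives $1024B<6\beta PU+2B$. Hence $B_0\le\beta U$, that is, $\Delta^2\le\lambda_0$. By (c) and Lemma A.3, the leak is at most $544Q\lambda_0+121\Delta^2\le665Q\lambda_0$.

*Case $n>\bar kB_0$.* We cut the array into its blocks. Since $\ell\le2n/(\bar kB_0)$, there are $k_1\ge\bar k/2048\ge k$ segments. Inequality (4) gives $B_0\le\beta MU$, that is, $\Delta^2/M\le\lambda_0$. The leak is at most $544Q\lambda_0+121\Delta^2/M\le665Q\lambda_0$.

In both cases the array counts toward $\Psi(k)$, and
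$$\frac{\kappa\Delta}{\lambda}\ge\frac{B_0\Delta}{4096\cdot665\,JQ\beta}=\frac{R}{4096\cdot665\,PJQ\beta}>\Psi.$$
With (7), its value exceeds $\Psi$. This is a contradiction. ∎

### A.3 Proof of Regret Upper Bound

Work on $\mathcal E$, and let $a^*$ be optimal in round $t$. Decompose
$$f^*(a^*)-\pi_t[f^*]=\big(f^*(a^*)-\mu_t(\hat a_t)\big)+\big(\mu_t(\hat a_t)-\pi_t[\mu_t]\big)+\pi_t[\mu_t-f^*].$$
The intervals $[4\Delta,8\Delta)$, over all scales, cover $[8R/T,2]$.

*First term.* Suppose that it is positive. Then $u=f^*(a^*)-\mu_t(a^*)$ is at least this term, and $u>\mu_t(\hat a_t)-\mu_t(a^*)$. Either $u<8R/T$, or $(a^*,f^*)$ is a candidate of a rising channel with $u<8\Delta$. In the latter case (D3) gives $\sigma_t\ge1/4$, so the term is at most $32\Delta\sigma_t$.

*Second term.* It is at most the sum of $8\Delta q_t\omega_t$ over rising channels. By Lemma A.2, its total over all rounds is at most $40R\log_2T$.

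*Third term.* Any action with $\mu_t(a)-f^*(a)\in[4\Delta,8\Delta)$ occurs in a candidate of the falling channel of scale $\Delta$. By Markov's inequality, these actions have $\pi_t$-probability at most that channel's $\sigma_t$. So the term is at most $8R/T$ plus the sum of $8\Delta\sigma_t$ over falling channels.

The surprise $\sigma_t$ is determined before the coin of round $t$ is tossed. Proposition A.5 therefore gives, for each channel,
$$\mathbb E\sum_t\sigma_t=2\,\mathbb E\Sigma\le2048B+2.$$
The complement of $\mathcal E$ adds at most $2$ to the regret. Since $\Delta B=R$,
$$\mathrm{Reg}(T)\le2+16R+40R\log_2T+32J(2048R+1)=O(JR).$$
Substituting the parameters gives the claimed bound. When $R\ge T/2$, the regret is trivially at most $4R$.

### A.4 Proof of Communication Cost

Each contact ends a block. By Lemma A.2, there are at most $QM\bar k=O(M(k+\log N)\log^3T)$ contacts. ∎

## B The Lower Bound: Proof of Theorem 4.2(i)

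Fix an array of value $v$ that is uncut or has at least $k$ segments. Suppose that a protocol has regret at most $2^{-12}v$ on every instance. If the array is cut, suppose also that the protocol makes at most $Mk/16$ contacts in expectation. We derive a contradiction. In the instances below, unused rounds offer only a known action.

Let $\tau=\lfloor v/(64M\Delta)\rfloor$. First suppose that $\tau=0$. Take an entry $x$ of row $1$, and offer $\{a_x,\mathsf o_{c_1}\}$ once to each agent. An agent's first action has the same law under $f_0$ and $f_x$. So one of the two instances has regret at least $M\Delta/2>v/128$, a contradiction. Hence
$$\frac v{128\Delta}\le M\tau\le\frac v{64\Delta}.$$

**The instances.** Call an entry $x$ *light* if $\sum_yW_{yx}\le4\lambda$. At least three quarters of the entries are light. Present the rows in order, giving each agent $\tau$ rounds per row. The decision set for row $i$ consists of $\mathsf o_{c_i}$ and the actions of its light entries. This takes $jM\tau\le T$ rounds, since $v\le T\Delta/j$. Let $\mathbb P_0$ and $\mathbb P_y$ be the laws under $f_0$ and $f_y$.

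Attribute each play of an action of $\mathcal A$ to one light entry of the current row that carries this action. Let $n_{m,x}$ be the expected number of plays of $x$ by agent $m$ under $\mathbb P_0$, and put $n_x=\sum_mn_{m,x}$. Then
$$\frac1{jw}\sum_xn_x\le\frac v{64\Delta\kappa}.\tag{8}$$
For a rising array, this holds because each such play has regret at least $\Delta$ under $f_0$. For a falling array, it holds because $n_x\le M\tau$.

**The events.** Let $y$ be a light entry of row $i$. The $f_0$-optimal action of this row has regret at least $\Delta$ under $f_y$. Every other action of the row has regret at least $\Delta$ under $f_0$.

Let $E_{y,m}$ be the event that agent $m$ plays the $f_0$-optimal action in at least half of its rounds of row $i$. For a cut array, require also that $m$ makes no contact from the start of the segment through the end of row $i$.

Choose $(y,m)$ uniformly among all entries and agents, and consider $\mathbb P_0$.

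- The entry is not light with probability at most $1/4$.
- It is light and the first requirement fails with probability at most $2\cdot2^{-12}v/(jM\tau\Delta)\le1/16$.
- The second requirement fails with probability at most $1/16$, because the segments have equal length and number at least $k$.

**Change of measure.** For an uncut array, $E_{y,m}$ is determined by the history through row $i$. For a cut array, it is determined by three things:

- the protocol's random seeds;
- the history before the segment;
- agent $m$'s own observations in the segment, stopped at its first contact or at the end of row $i$.

Each action in this record is a function of the earlier part of the record, because $m$ receives nothing while it is silent.

Let $K_{y,m}$ be the divergence $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_y)$ of this record. By the chain rule, each recorded play of $x$ contributes $g_y(a_x)^2/2$. In the cut case, an entry in the segment of $y$ contributes at most $n_{m,x}$ plays, which averages to $n_x/M$ over $m$. In both cases, (8) shows that the average of $K_{y,m}$ is at most
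$$\frac1{2jw}\sum_{y,x}W_{yx}n_x\le\frac{2\lambda}{jw}\sum_xn_x\le\frac{\lambda v}{32\Delta\kappa}\le\frac1{32}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$.

The average of $\mathbf 1\{y\text{ light}\}\,\mathbb P_y(E_{y,m})$ is therefore at least $1/2$. So some light $y$ has $\sum_m\mathbb P_y(E_{y,m})\ge M/2$. The regret under $f_y$ is then at least $M\tau\Delta/4\ge v/512$, a contradiction. Taking the supremum over arrays proves both claims. ∎

## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma A.1

Fix $f$, and put $g=f-f^*$. On a sample $(a,r)$, the loss of $f$ exceeds that of $f^*$ by $Y=g(a)^2-2g(a)\eta$. Since $g^2\le4$,
$$\mathbb E[e^{-Y/4}\mid a]=e^{-g(a)^2/8}\le1-\tfrac3{32}g(a)^2.$$

Suppose that a sequence of samples is drawn from predictable distributions $\pi_s$. Suppose that each is recorded either always or on an independent fair coin toss. Then
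$$\exp\Big(\tfrac1{24}\sum_s\pi_s[g^2]-\tfrac14\sum_{s\text{ recorded}}Y_s\Big)$$
is a supermartingale. By Ville's inequality, except with probability $Ne^{-\iota}$, for all $f$ and at all times,
$$\sum_{s\text{ recorded}}Y_s\ge\tfrac16\sum_s\pi_s[g^2]-4\iota.$$
On this event $f^*$ lies in the set $\mathrm{LS}$ of the recorded data, and every member of that set has $\sum_s\pi_s[g^2]\le48\iota$.

This applies directly to the rounds of each agent, with $Z_m$ as the recorded data.

It also applies to the sealed rounds, taken in upload order. The instance is fixed, and no policy, weight or contact decision depends on a sealed pair $(a_s,r_s)$ before it is uploaded. We may therefore draw that pair at the time of upload without changing the law of the run. At that time $\pi_s$ is already determined.

This proves (1), since round $t$ itself adds at most $4$ to the first sum.

For the median, fix an action $a$. At least half of $G_t$ satisfies $|f(a)-f^*(a)|\ge|\mu_t(a)-f^*(a)|$, and fewer than a third of $G_t$ lies outside $V_t$. Hence
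$$(\mu_t-f^*)^2\le\frac6{|V_t|}\sum_{f\in V_t}(f-f^*)^2,$$
and averaging (1) gives the claim.

Finally, $\frac12(1+e^{-\omega})\le e^{-\omega/4}$ for $\omega\in[0,1]$. So $\mathbb E e^{n/4-n'}\le1$ for each channel. The total failure probability is at most $((M+1)N+J)e^{-\iota}\le1/T$. ∎

### C.2 Proof of Lemma A.2

Fix a channel. Say that a block has level $i$ if its counter $\bar n$ lies in $[2^iB,2^{i+1}B)$. Since $B\ge2$, there are at most $\log_2T$ levels. The weight of a block is at most $\bar n/(M\bar k)+1$, which proves the last claim.

A level-$i$ block ended by this channel's rule adds at least $2^iB/(M\bar k)$ to the server's counter. After $2M\bar k$ such blocks, no new level-$i$ block starts, and at most $M$ remain open. The weight rules thus cause at most $3M\bar kJ\log_2T$ contacts in total.

After a contact caused by $|V_m|\le\frac23|G_m|$, the agent holds a newer committee or stops communicating. There are at most $MP$ such contacts. Adding the $M$ final blocks gives at most $QM\bar k$ blocks.

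For the second claim, consider the start of the last level-$i$ block. The blocks that have ended by then weigh less than $2^{i+1}B$ in total. All other level-$i$ blocks are open at that time. So the level has total weight at most
$$2^{i+1}B+2^{i+1}B/\bar k+M\le5\cdot2^iB.$$
In a rising channel $q_t\le2^{-i}/J$ on this level. Summing over levels finishes the proof. ∎

### C.3 Proof of Lemma A.3

Suppose that some entry is clean. Then $|f_0(a_x)-\mu_t(a_x)|\le\Delta$ for all $x$.

In a rising channel, take the level $c=\mu_t(\hat a_t)-h\Delta+2\Delta$. Then $c-3\Delta<\mu_t(a_x)\le c-2\Delta$. Hence $f_0(a_x)\le c-\Delta$ and $f_x(a_x)\ge c+\Delta$.

In a falling channel, take $c=\mu_t(a_x)-2\Delta$. Then $f_0(a_x)\ge c+\Delta$ and $f_x(a_x)\le c-2\Delta$.

For a clean $y$, the triangle inequality bounds the Euclidean norm of $f_y-f_0$ on the list by $\sqrt{64+36}\,\Delta+\Delta=11\Delta$. ∎

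### C.4 Proof of Lemma A.4

If $w\le2$, take one candidate $(a,f)$ and a member $f_0$ of the committee with $f_0(a)=\mu_t(a)$. This entry is clean for $f_0$.

If $w\ge4$, draw $w/4$ candidates independently from $\nu_t$, and let $f_0$ be the function of one further draw. By (D2) and Markov's inequality, each entry is clean for $f_0$ with probability at least $1-\frac14-\frac1{144}>\frac12$.

In either case, Lemma A.3 gives an uncut one-row array with $\kappa\ge w/8$ and $\lambda\le121\Delta^2$. Therefore $\min\{T\Delta,\,w/(968\Delta)\}\le\Psi$. Since $T\Delta\ge R>\Psi$, the claim follows. ∎

## D Proof of the Corollaries

For an array of value $v$, let $\lambda^\circ\ge4\Delta^2$ be the leak it would have if it were uncut. A cut array has $\lambda\ge\lambda^\circ/M$. Bounding a minimum by a geometric mean, and using $\Delta\le1$, gives
$$v^2\le\frac{T\kappa\Delta^2}{j\lambda},\qquad v\le\frac Tj.\tag{9}$$

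We also use the following form of an argument of Russo and Van Roy [2013].

**Lemma D.1.** *Let $\delta>1/T$, and let $s$ be a positive integer. Suppose that differences $g_i$ of members of $\mathcal F$ satisfy $|g_i(a_i)|>\delta$ and $\sum_{i'<i}g_i(a_{i'})^2\le s\delta^2$. Then the sequence has length at most $s\dim_E$.*

*Proof.* Use $s$ bins, and place each $a_i$ in a bin on which $g_i$ has squared norm at most $\delta^2$. Each action is then $\delta$-independent of its predecessors in its bin. ∎

### D.1 Proof of Corollary 4.4

For $M=1$, cutting does not change the leak, and the agent can simulate the server. Theorem 4.2 gives the first claim.

By (9) and $\kappa\le jA$, an uncut array has $v\le\sqrt{AT}$. If $\Delta\le1/T$, then $v\le1$. Otherwise list the entries row by row, and apply Lemma D.1 with $\delta=\Delta$ and $s=\lfloor\lambda/\Delta^2\rfloor$. The lemma applies because each entry contributes at least $4\Delta^2$ to its own leak. It gives $\kappa\le\dim_E\lambda/\Delta^2$, so $v\le\sqrt{T\dim_E}$. ∎

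### D.2 Proof of Corollary 4.5

(i) Take an array of value $v$ with at least $k$ segments. Put $\bar\lambda=\kappa\Delta/v$, so that $\bar\lambda\ge\lambda$ and $\bar\lambda\ge\kappa j/T\ge jw/T$. Call a segment *heavy* if it has an entry $y$, its *witness*, such that $g_y$ has squared norm above $\bar\lambda$ on that segment. Let $r$ be the number of heavy segments.

Entries with $|g_y(a_x)|\le(2T)^{-1/2}$ contribute at most $\bar\lambda/2$ to this squared norm. Larger magnitudes fall into $H\le2\log_2T$ dyadic ranges $(\delta,2\delta]$, each with $\delta>1/T$. So each heavy segment has a range that contains at least $\bar\lambda/(8H\delta^2)$ of its entries. At least $r/H$ heavy segments share the same range.

From each of these segments, pick one entry in the range uniformly at random. A witness has expected squared norm at most $8H\delta^2$ on the earlier picks. In some outcome, at least half of the witnesses have squared norm at most $16H\delta^2$ there. Lemma D.1 gives $r/(2H)\le16H\dim_E$, so $r\le k/2$.

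Delete the heavy segments, and regard the rest as an uncut array. It has leak at most $2\bar\lambda$, size at least $\kappa/2$, and at most $j$ rows. Its value is at least $v/4$. The second assertion follows from Theorem 4.2 and Corollary 4.4.

(ii) Put $\rho=\min\{M,d/k\}$ and $\Delta=k\sqrt{\rho/T}\le\epsilon/2$. Rescale each $f_i$ so that $f_i(a_i)=2\Delta$. Its squared norm on the earlier actions is then at most $4\Delta^2$.

Choose a uniformly random set of $2k$ indices. By Markov's inequality, in some outcome $k$ of the chosen functions have squared norm at most $16k\Delta^2/d$ on the earlier chosen actions. They form a rising array with center $0$ and levels $\Delta$. Cut it into $k$ segments. Its leak is at most
$$16k\Delta^2/d+4\Delta^2/M\le20\Delta^2/\rho,$$
so its value is at least $\sqrt{\rho T}/20$. ∎

### D.3 Proof of Corollary 4.6

An eluder sequence cannot repeat an action, and $1,\dots,D$ is such a sequence in each class. So $\dim_E=D$.

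*Upper bounds.* We bound $\kappa$ and apply (9).

- **One good action.** Some action occurs in at least $jw/D$ entries. The last of them shows that $\kappa\le D\lambda^\circ/(4\Delta^2)$.
- **One bad action.** A rising array can use only the action at which its center is negative. So both types of array have $\kappa\le\lambda^\circ/(4\Delta^2)$.
- **Thresholds.** In a rising row, take the entry with the smallest action. By monotonicity, its function exceeds the center by at least $2\Delta$ on the whole row. So $\kappa\le j\lambda^\circ/(4\Delta^2)$, and this also holds for falling arrays.

*Lower bounds.* Use center $0$ and scale $\theta/2$. Use distinct actions in increasing order, and pair each action $a$ with the function of index $i=a$. Cut the array into $k$ one-row segments, so that the leak is $\theta^2/M$.

- For one good action, take width $\lfloor D/k\rfloor$, so that $\kappa\ge D/2$.
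- For one bad action, the array is falling and $\kappa=1$.
- For thresholds, take width one, so that $\kappa=k$.

The value has order $\min\{T\theta/k,\ \kappa M/\theta\}$. The best dyadic $\theta\le1$ makes it of order $\min\{\sqrt{\kappa MT/k},\,T/k\}$. The same constructions with one uncut row give the terms $\sqrt{DT}$, $\sqrt T$ and $\sqrt T$. ∎
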